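\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Optimal Convergence Rate of Message Passing for Marginal Variances in Gaussian Markov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a walk-summable Gaussian Markov network, the means computed by Gaussian Belief Propagation (BP) converge exponentially, but its variances are in general wrong. This paper determines how fast the correct variances can be approached by \emph{any} message-passing algorithm with short messages. Up to logarithmic factors, the smallest worst-case error after $k$ iterations is $k^{-3/2}$ for randomised algorithms and $k^{-1}$ for deterministic ones. Walk summability is essential. If the model is only assumed to be well conditioned, the Monte Carlo rate $k^{-1/2}$ is optimal, and deterministic algorithms do not converge uniformly in the network size. Exponential convergence is impossible even on graphs of degree three with arbitrarily weak couplings.
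\end{abstract}

\begin{IEEEkeywords} Gaussian belief propagation, Markov networks, marginal variance, walk summability, distributed algorithm, communication complexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Gaussian Belief Propagation (BP) is the standard distributed method for computing marginal densities in a Gaussian Markov network. Each iteration sends only two numbers along each edge in each direction. A marginal density consists of a mean and a variance, and on loopy graphs these two parts behave very differently.

The means are well understood. In \cite{Weiss}, they were proved to converge to the correct values under diagonal dominance. This was extended in \cite{Malioutov} to walk-summable models. In \cite{Zhang}, which is our starting point, Zhang and Fu showed that the convergence is exponential, with the spectral radius of the matrix of absolute couplings as a bound on the rate. The BP variances, however, converge to wrong values in general, because they account only for the closed walks that backtrack completely \cite{Malioutov}. It is natural to ask whether some other algorithm with short messages does for the variances what BP does for the means and, if not, what the best convergence rate is.

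Many methods for the variances have been proposed. Exact methods \cite{Sudderth,Liu} are efficient when removing a few edges or nodes makes the graph acyclic. The probing method of \cite{Lowrank} exploits lattice geometry. Random probing \cite{Bekas} works on every graph and has the Monte Carlo error $k^{-1/2}$. Faster rates are known for related problems outside the message-passing setting. Effective resistances in expanders can be sketched to accuracy $\epsilon$ at a cost of order $\epsilon^{-1}$ \cite{Li,Dwaraknath}. A single effective resistance can be estimated sequentially at a cost of order $\epsilon^{-2/3}$ \cite{Cui}, using the bidirectional method of \cite{Banerjee}. The order $\epsilon^{-2/3}$ is also optimal, up to logarithms, for two parties who estimate the inner product of two probability vectors \cite{Gopalan}. The last two results concern one number, whereas in a Markov network all $n$ variances must be computed at once through the same edges. To our knowledge, the optimal rate for this problem has not been determined before.

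This paper determines it up to logarithmic factors. For walk-summable models we give a randomised algorithm whose error after $k$ iterations is of order $k^{-3/2}$ at every node, on every graph, and we prove that no algorithm has a better exponent. We also find the optimal exponents without randomisation and without walk summability (Theorem~\ref{thm:1}). Thus walk summability, which was introduced as a sufficient condition for one algorithm, changes what the best algorithm can achieve. Further lower bounds cover graphs of degree three (Theorem~\ref{thm:2}) and algorithms which, like BP, exchange real numbers (Theorem~\ref{thm:3}). Section~\ref{sec2} defines the problem, Section~\ref{sec3} develops the walk-sum tools, Section~\ref{sec4} proves the rates, Section~\ref{sec5} works through two examples and Section~\ref{sec6} concludes.

\section{Problem Formulation}\label{sec2}
Let $\mathcal{G}=\{\mathcal{V},\mathcal{E}\}$ be an undirected graph with $\mathcal{V}=\{1,\ldots,n\}$, $n\ge2$, and consider the density
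\begin{align*}
p(x)\propto\exp\{-\tfrac12x^TAx+b^Tx\},
\end{align*}
where $A$ is symmetric positive definite and $a_{ij}=0$ for distinct non-adjacent $i,j$. The marginal variances are the diagonal entries $p_{ii}$ of $P=A^{-1}$. They do not depend on $b$, so we take $b=0$.

As usual, the variables are scaled so that $a_{ii}=1$. Put $R=\{r_{ij}\}=I-A$ and $\bar R=\{|r_{ij}|\}$, and let $\rho(\cdot)$ denote the spectral radius. For a fixed $0<\gamma<1$, define
\begin{align*}
\mathcal{D}_\gamma=\Big\{A:\max_i\sum_j|r_{ij}|\le\gamma\Big\},\qquad
\mathcal{W}_\gamma=\{A:\rho(\bar R)\le\gamma\},\qquad
\mathcal{S}_\gamma=\{A:\rho(R)\le\gamma\}.
\end{align*}
These are the \emph{diagonally dominant}, \emph{walk-summable} and \emph{well-conditioned} models, and $\mathcal{D}_\gamma\subset\mathcal{W}_\gamma\subset\mathcal{S}_\gamma$. In all three classes the Jacobi iteration finds the means at an exponential rate. Also $(1+\gamma)^{-1}\le p_{ii}\le(1-\gamma)^{-1}$, so absolute and relative errors in $p_{ii}$ are equivalent.

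\begin{defn}\label{def:1}
In a \emph{message-passing algorithm} with $k$ iterations and \emph{bandwidth} $\beta$, node $i$ initially knows $n,k,\beta,\gamma$, its own index, the indices of its neighbours and row $i$ of $A$. In each iteration it sends $\beta$ bits to each neighbour. After the last iteration it outputs an estimate $\hat p_i$. Messages and outputs are arbitrary measurable functions of what the node knows and, in a \emph{randomised} algorithm, of random bits. The \emph{error} on a given model is
\begin{align*}
\max_i\big(\E(\hat p_i-p_{ii})^2\big)^{1/2}.
\end{align*}
The \emph{optimal error} for a class is the infimum, over algorithms, of the worst error on the $n$-node models in that class.
\end{defn}

For $\beta=O(\log n)$ this is the CONGEST model \cite{Peleg}. Some limit on the messages is needed for the problem to be meaningful, since otherwise each node could collect its whole neighbourhood and invert a submatrix. Our lower bounds allow shared random bits and unlimited local computation. Our algorithms use only private random bits and sparse row operations.

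Below, $c$ and $C$ are positive constants that may change from line to line and depend only on $\gamma$, unless stated otherwise. A \emph{word} is $C\log n$ bits. The Euclidean and spectral norms are written $\|\cdot\|$.

\section{Walk Summability}\label{sec3}
For a matrix $B$, the \emph{$B$-weight} of a walk $(w_0,\ldots,w_l)$ is $\prod_{t<l}B_{w_tw_{t+1}}$. A walk of length zero has weight $1$. If $A\in\mathcal{W}_\gamma$, then $P=\sum_{l\ge0}R^l$, and $p_{ij}$ is the absolutely convergent sum of the $R$-weights of all walks from $i$ to $j$ \cite{Malioutov}.

A walk-summable matrix is known to be diagonally dominant after a diagonal similarity. We first check that the nodes can find such a similarity with short messages. Put
\begin{align*}
\lambda=(1+\gamma)/2,\qquad \kappa=1/(1-\lambda).
\end{align*}

\begin{lem}\label{lem:scale}
Let $A\in\mathcal{W}_\gamma$. In $O(\log n)$ exchanges of one word, the nodes can deterministically compute positive integers $v_i$, each fitting in a word, such that $\bar Rv\le\lambda v$.
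\end{lem}
\begin{IEEEproof}
Let $\nu=O(\log n)$ be the least positive integer with $\nu\sqrt n(\gamma/\lambda)^\nu<1$. Set $u(0)=\nu\mathbf{1}$ and $u(t+1)=\lfloor\bar Ru(t)/\lambda\rfloor$ entrywise. Then $\|u(t)\|\le\nu\sqrt n(\gamma/\lambda)^t$, so the integer vector $u(\nu)$ is zero. For $v=\sum_{t<\nu}u(t)$ we get $\nu\le v_i\le\nu^2\sqrt n$ and $\bar Rv/\lambda\le\sum_{t<\nu}(u(t+1)+\mathbf{1})=v$.
\end{IEEEproof}

For $A\in\mathcal{D}_\gamma$ we can simply take $v=\mathbf{1}$. Define
\begin{align*}
Q=\{r_{ij}v_j/v_i\},\qquad \bar Q=\{|r_{ij}|v_j/v_i\},\qquad G=(I-\bar Q)^{-1}.
\end{align*}
The rows of $\bar Q$ sum to at most $\lambda$. The $Q$-weight of a walk from $i$ to $j$ is its $R$-weight times $v_j/v_i$. In particular, $(I-Q)^{-1}$ has the same diagonal as $P$.

\begin{lem}\label{lem:G}
For all $i,j,l$,
\begin{align}
\sum_jG_{ij}\le\kappa,\qquad v_i^2G_{ij}=v_j^2G_{ji},\qquad G_{ji}G_{il}\le\kappa G_{jl}.\label{eq:G}
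\end{align}
\end{lem}
\begin{IEEEproof}
The first relation follows from the row sums of $\bar Q$, and the second from the symmetry of $\bar R$. For the third, let $F$ be the total $\bar Q$-weight of the walks from $j$ to $i$ that visit $i$ only at the end. Then $G_{ji}=FG_{ii}\le\kappa F$ and $G_{jl}\ge FG_{il}$.
\end{IEEEproof}

Order the nodes by writing $i\prec j$ if $v_i<v_j$, or if $v_i=v_j$ and $i<j$. Let $U_{ij}$ be the total $Q$-weight of the walks from $i$ to $j$ all of whose nodes are $\preceq j$. Let $H_{ij}$ be the same sum restricted to walks that visit $j$ only at the end. Both vanish unless $i\preceq j$, and both are at most $G_{ij}$ in absolute value. The next identity is a walk-sum form of triangular factorisation.

\begin{lem}\label{lem:top}
With $\omega_{ij}=v_i^2/v_j^2$,
\begin{align}
p_{ii}=\sum_{j\succeq i}\omega_{ij}H_{ij}U_{ij}.\label{eq:top}
\end{align}
\end{lem}
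\begin{IEEEproof}
Take a closed walk at $i$ whose highest node is $j$. Cut it at its first visit to $j$ and reverse the second piece. This is a bijection onto the pairs of walks counted by $H_{ij}$ and $U_{ij}$. Reversal preserves $R$-weights, and the factor $\omega_{ij}$ converts the two $Q$-weights into $R$-weights.
\end{IEEEproof}

Splitting off the first step of a walk shows that each of $U$ and $H$ equals $\sum_{t\ge0}Z^*(t)$, where
\begin{align}
Z^*(0)=I,\qquad Z^*(t)=M\circ\big(QZ^*(t-1)\big).\label{eq:rec}
\end{align}
Here $\circ$ is the entrywise product. The \emph{mask} $M_{lj}$ is the indicator of $l\preceq j$ for $U$, and of $l\prec j$ for $H$.

\section{Convergence Rate Analysis}\label{sec4}
We first construct the algorithms and then a family of models that is hard for every algorithm. The main result combines the two.

\subsection{Sparsified Walk-Sums}
Throughout this subsection $A\in\mathcal{W}_\gamma$, and $v$ has been computed. In a recursion such as (\ref{eq:rec}), node $l$ holds row $l$ and updates it from the rows of its neighbours. A row is sent as a list of its nonzero entries, each with its \emph{label} $(j,v_j)$. The labels let the receiver evaluate the masks and the factors $\omega_{ij}$. The task is to keep the rows short.

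Fix an integer $2\le K\le n$, and put
\begin{align*}
T=\left\lceil\frac{2\log K}{\log(1/\lambda)}\right\rceil,\qquad K_t=\lceil K\lambda^{t/4}\rceil .
\end{align*}
Then $\lambda^T\le K^{-2}$, $K_t\le K$, and
\begin{align}
\sum_{t=1}^TK_t\le CK,\qquad \sum_{t=1}^T\frac{\lambda^t}{K_t^a}\le\frac{C}{K^a}\quad(a=1,2,3).\label{eq:Kt}
\end{align}

The first routine is deterministic rounding, as used for personalised PageRank in \cite{Sarlos}.

\begin{lem}\label{lem:det}
Let $B$ be $Q$ or $\bar Q$. In $T$ stages, with $O(K)$ words per edge in total, every node can deterministically compute its row of $(I-B)^{-1}$ with error at most $C/K$ in each entry. For $B=\bar Q$ the estimate $\hat G$ satisfies $0\le\hat G\le G$.
\end{lem}
\begin{IEEEproof}
Put $Z(0)=I$. Obtain $Z(t)$ by rounding each entry of $BZ(t-1)$ towards zero to a multiple of $\tau_t=\lambda^{t/2}/K$, and output $\sum_{t=0}^TZ(t)$. A row of $Z(t)$ has absolute sum at most $\lambda^t$, so it has at most $K\lambda^{t/2}$ nonzero entries. This gives the number of words.

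The largest absolute entry $d_t$ of $Z(t)-B^t$ satisfies $d_0=0$ and $d_t\le\lambda d_{t-1}+\tau_t$. Hence $\sum_td_t\le\kappa\sum_t\tau_t\le C/K$. The omitted powers of $B$ contribute at most $\kappa\lambda^T$. For $B=\bar Q$, induction gives $0\le Z(t)\le\bar Q^t$.
\end{IEEEproof}

With $B=Q$, this already gives all variances with error $C/K$. To do better we keep some entries exactly and sample the others, in the manner of random sparsification \cite{Weare}. Two further choices make this effective for the variances. The entries to be kept are selected from the \emph{unsigned} walk-sums, and the sampling is applied to the two factors in (\ref{eq:top}), so that a label $j$ never enters a row above $j$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute $\hat G$ by Lemma~\ref{lem:det}. Node $l$ forms the sets $S_l(t)=\{j:\hat G_{lj}\ge1/K_t\}$.
\item Carry out the following twice with independent random bits, once with the mask of $H$ and once with the mask of $U$. Set $Z(0)=I$. For $t=1,\ldots,T$, each node $l$ performs these steps.
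\begin{enumerate}
\item It forms row $l$ of $M\circ(QZ(t-1))$, denoted by $y$, and the number $\sigma=\sum_{j\notin S_l(t)}|y_j|$.
\item If $\sigma>0$, it draws $K_t$ independent labels from outside $S_l(t)$ with probabilities $|y_j|/\sigma$. For each $j\notin S_l(t)$ it replaces $y_j$ by $\mathrm{sgn}(y_j)\sigma N_j/K_t$, where $N_j$ is the number of times $j$ was drawn.
\item It rounds every entry towards zero to a multiple of $K^{-3}$. The result is row $l$ of $Z(t)$, which it sends to its neighbours.
\end{enumerate}
Denote $\sum_{t=0}^TZ(t)$ in the two runs by $\hat H$ and $\hat U$.
\item Node $i$ outputs $\hat p_i=\sum_{j\succeq i}\omega_{ij}\hat H_{ij}\hat U_{ij}$.
\end{enumerate}
\medskip

\begin{lem}\label{lem:ran}
Algorithm 1 has $O(T)$ stages, sends $O(K)$ words per edge in total, and satisfies $\E(\hat p_i-p_{ii})^2\le CK^{-3}$ for every $i$.
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:det} and (\ref{eq:G}), the deterministic set $S_l(t)$ has at most $\kappa K_t$ elements. A row of $Z(t)$ therefore has at most $(\kappa+1)K_t$ nonzero entries, and (\ref{eq:Kt}) gives the number of words. Put $L_l(t)=\{j\succeq l:j\notin S_l(t)\}$. Lemma~\ref{lem:det} also gives
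\begin{align}
G_{lj}\le C/K_t\qquad\text{for }j\in L_l(t).\label{eq:light}
\end{align}

\emph{The noise in one step.} For either run, write
\begin{align}
Z(t)=M\circ\big(QZ(t-1)\big)+\Xi(t)+E(t),\label{eq:noisy}
\end{align}
where $\Xi(t)$ is the change made by sampling and $E(t)$ is the change made by rounding.

Sampling preserves the absolute sum of a row and the expected absolute value of each entry. Rounding increases neither. By induction, the rows of $Z(t)$ have absolute sum at most $\lambda^t$, and in step (a) we have $\sigma\le\lambda^t$ and $\E|y_j|\le(\bar Q^t)_{lj}\le G_{lj}$.

Given the past, the rows of $\Xi(t)$ are independent with mean zero. For a fixed vector $z$, the conditional variance of $\sum_jz_j\Xi_{lj}(t)$ is at most $(\sigma/K_t)\sum_{j\notin S_l(t)}z_j^2|y_j|$. Since $y_j=0$ unless $j\succeq l$,
\begin{align}
\E\Big(\sum_jz_j\Xi_{lj}(t)\Big)^2\le\frac{\lambda^t}{K_t}\sum_{j\in L_l(t)}z_j^2G_{lj}.\label{eq:step}
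\end{align}

\emph{Propagation of the noise.} Fix $i$. Column $j$ of (\ref{eq:noisy}) is a linear recursion with the matrix $Q_j=\mathrm{diag}(M_{1j},\ldots,M_{nj})Q$. Solving it for the first run gives
\begin{align*}
\hat H_{ij}=H_{ij}+\eta_j+\delta_j,\qquad
\eta_j=\sum_{t=1}^T\sum_l\Big(\sum_{s=0}^{T-t}Q_j^s\Big)_{il}\Xi_{lj}(t),
\end{align*}
where $\delta_j$ collects the rounding errors and the terms of (\ref{eq:rec}) beyond $T$. The coefficient of $\Xi_{lj}(t)$ is deterministic and at most $G_{il}$ in absolute value, and $E_{lj}(t)$ has the same coefficient. Hence
\begin{align}
\sum_j|\delta_j|\le\kappa\sum_{t=1}^T(\kappa+1)K_tK^{-3}+\kappa\lambda^T\le CK^{-2}.\label{eq:delta}
\end{align}
Contributions from different pairs $(t,l)$ are uncorrelated. So (\ref{eq:step}) yields, for every fixed $z$,
\begin{align}
\E\Big(\sum_jz_j\eta_j\Big)^2\le\sum_jz_j^2V_j,\qquad
V_j=\sum_{t=1}^T\frac{\lambda^t}{K_t}\sum_{l:\,j\in L_l(t)}G_{il}^2G_{lj}.\label{eq:V}
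\end{align}
Likewise $\hat U_{ij}=U_{ij}+\eta'_j+\delta'_j$, where (\ref{eq:delta}) and (\ref{eq:V}) hold for $\delta'$ and $\eta'$, and $\eta'$ is independent of $\eta$.

We claim that
\begin{align}
\sum_jV_j\le CK^{-1},\qquad V_j\le CK^{-2},\qquad G_{ji}V_j\le CK^{-3}.\label{eq:three}
\end{align}
The first bound follows from the row sums of $G$ and (\ref{eq:Kt}). The second uses (\ref{eq:light}) as well. The third is where the order of the nodes matters. If $j\in L_l(t)$, then $v_l\le v_j$, so (\ref{eq:G}) and (\ref{eq:light}) give
\begin{align*}
G_{ji}G_{il}\le\kappa G_{jl}\le\kappa G_{lj}\le C/K_t .
\end{align*}
Thus $G_{ji}V_j\le C\sum_t\lambda^tK_t^{-3}\sum_lG_{il}\le CK^{-3}$.

\emph{The output.} The entries of $\hat H$ and $\hat U$ are bounded by $\kappa$. By (\ref{eq:top}) and (\ref{eq:delta}),
\begin{align*}
\hat p_i-p_{ii}=\sum_{j\succeq i}\omega_{ij}U_{ij}\eta_j+\sum_{j\succeq i}\omega_{ij}H_{ij}\eta'_j+\sum_{j\succeq i}\omega_{ij}\eta_j\eta'_j+O(K^{-2}).
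\end{align*}
In the first two sums the coefficients are at most $\omega_{ij}G_{ij}=G_{ji}$ in absolute value. By (\ref{eq:V}) and (\ref{eq:three}), each of these sums has second moment at most
\begin{align*}
\sum_{j\succeq i}G_{ji}^2V_j\le CK^{-3}\sum_{j\succeq i}G_{ji}\le CK^{-3}\sum_jG_{ij}\le CK^{-3}.
\end{align*}
For the third sum, condition on $\eta'$ and apply (\ref{eq:V}), noting that $\omega_{ij}\le1$. Its second moment is at most $\sum_jV_j\,\E(\eta'_j)^2\le\sum_jV_j^2\le CK^{-3}$.
\end{IEEEproof}

\subsection{Ladder Graph}
For the lower bounds we use the standard device of letting two parties simulate the two sides of a cut (see, e.g., \cite{Frischknecht}). Alice holds an $m\times m$ matrix $X$ with rows $x_i^T$, and Bob holds an $m\times m$ matrix $Y$ with rows $y_i^T$. For $0<r\le1/2$ and $s>0$, the \emph{ladder model} on $4m$ nodes is defined by
\begin{align}
R=\begin{bmatrix}s\tilde X&rI\\ rI&s\tilde Y\end{bmatrix},\qquad
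\tilde X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad
\tilde Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}.\label{eq:ladder}
\end{align}
Its graph consists of two complete bipartite graphs joined by $2m$ edges, called \emph{rungs}. Alice owns the first $2m$ nodes. The next lemma shows that her variances contain the inner products $x_i^Ty_i$.

\begin{lem}\label{lem:expand}
Let $w\le1/4$ and $\Delta=2r^2s^2/(1-r^2)^3$. On the set where $s\|X\|\le w$ and $s\|Y\|\le w$ we have, for $i\le m$,
\begin{align}
p_{ii}=\frac1{1-r^2}+\frac{s^2\|x_i\|^2}{(1-r^2)^3}+\Delta\Big(x_i^Ty_i+\frac12\|y_i\|^2\Big)+f_i(X,Y).\label{eq:expand}
\end{align}
Here $|f_i|\le Cw^2s^2(\|x_i\|^2+\|y_i\|^2)$, and $f_i$ is $Csw^3$-Lipschitz on this set for the Euclidean norm of the $2m^2$ entries. The constant $C$ is absolute.
\end{lem}
\begin{IEEEproof}
Put
\begin{align*}
P_0=\frac1{1-r^2}\begin{bmatrix}I&rI\\rI&I\end{bmatrix},\qquad W=\mathrm{diag}(s\tilde X,s\tilde Y).
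\end{align*}
Then $\|P_0\|\le2$, $\|W\|\le w$ and $P=\sum_{l\ge0}(P_0W)^lP_0$. Conjugation by $\mathrm{diag}(I_m,-I_m,I_m,-I_m)$ fixes $P_0$ and negates $W$, so the terms with odd $l$ have zero diagonal. For $l\ge2$, the $(i,i)$ entry of the $l$-th term is $z^TP_0(WP_0)^{l-2}z$, where
\begin{align*}
z=WP_0e_i=\frac{s}{1-r^2}\,\mathrm{col}\{0,x_i,0,ry_i\}.
\end{align*}
The terms $l=0$ and $l=2$ give the explicit part of (\ref{eq:expand}). The terms $l\ge4$ form $f_i$ and sum to at most $Cw^2\|z\|^2$ in absolute value. As a function of $W$ in the spectral norm, $f_i$ has Lipschitz constant at most $\sum_{l\ge4}l\,2^{l+1}w^{l-1}\le Cw^3$.
\end{IEEEproof}

The sequence of all messages between Alice and Bob is the \emph{transcript}. In a deterministic protocol, the inputs that produce a given transcript form a product set, by induction on the messages. The next lemma is a mean-square, many-copy relative of the Gap-Hamming lower bound \cite{Chakrabarti,Vidick}. The idea that inner products between large Gaussian sets stay spread out comes from those papers, and the use of Gap-Hamming to obtain the exponent $2/3$ for one inner product appears in \cite{Gopalan}. The version we need has a short direct proof.

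\begin{lem}\label{lem:ip}
Let $X,Y$ have independent standard Gaussian entries, and let $\Pi$ be the transcript of a deterministic protocol with at most $2^{m^2}$ possible transcripts. For any square-integrable $\phi_i=\phi_i(X,\Pi)$ and $\psi_i=\psi_i(Y,\Pi)$,
\begin{align*}
\frac1m\sum_{i=1}^m\E\big(x_i^Ty_i-\phi_i-\psi_i\big)^2\ge\frac m4 .
\end{align*}
\end{lem}
\begin{IEEEproof}
Given $\Pi$, the matrices $X$ and $Y$ are independent. Let $\bar x_i,\bar y_i$ be the conditional means of $x_i,y_i$, and let $\Sigma_i,\Sigma'_i$ be their conditional covariance matrices. The variable $(x_i-\bar x_i)^T(y_i-\bar y_i)$ is conditionally orthogonal to every function of $X$ alone and to every function of $Y$ alone. It differs from $x_i^Ty_i-\phi_i-\psi_i$ by a sum of such functions. Therefore
\begin{align*}
\E\big[(x_i^Ty_i-\phi_i-\psi_i)^2\,\big|\,\Pi\big]\ge\mathrm{tr}(\Sigma_i\Sigma'_i)\ge m(\det\Sigma_i\det\Sigma'_i)^{1/m},
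\end{align*}
where the last step is the arithmetic-geometric mean inequality.

Let $h$ be differential entropy in bits. A Gaussian vector has the largest entropy for a given covariance, entropy is subadditive, and $\Pi$ carries at most $m^2$ bits. Hence
\begin{align*}
\frac12\sum_i\E\log_2(\det\Sigma_i\det\Sigma'_i)
&\ge\sum_i\big(h(x_i|\Pi)+h(y_i|\Pi)\big)-h(X,Y)\\
&\ge h(X,Y|\Pi)-h(X,Y)\ \ge\ -m^2 .
\end{align*}
By Jensen's inequality, the average of $(\det\Sigma_i\det\Sigma'_i)^{1/m}$ over $i$ and $\Pi$ is at least $2^{-2}$.
\end{IEEEproof}

Let $\Omega$ be the closed convex set of $m\times m$ matrices with $\|X\|\le8\sqrt m$ and $\max_{i,j}|X_{ij}|\le4\sqrt{\ln m}$. If the entries of $X$ are independent standard Gaussians or independent uniform signs, then
\begin{align}
\mathbb{P}(X\notin\Omega)\le81^me^{-8m}+2m^{-6}=O(m^{-6}).\label{eq:Omega}
\end{align}
Indeed, $\|X\|\le2\max u^TXu'$, where $u,u'$ range over a $1/4$-net of the unit sphere with at most $9^m$ points. Each $u^TXu'$ exceeds $t>0$ with probability at most $e^{-t^2/2}$, and so does each $\pm X_{ij}$.

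\begin{lem}\label{lem:ladder}
For each $r\in(0,1/2]$ there are $c,m_0>0$, depending only on $r$, with the following property. Let $m\ge m_0$ and $0<s\le c/\sqrt m$. Suppose Alice and Bob exchange a fixed number of bits, at most $m^2/8$. Suppose that, for all $X,Y\in\Omega$, Alice then estimates each of $p_{11},\ldots,p_{mm}$ in (\ref{eq:ladder}) with root mean square error at most $\epsilon$. Then $\epsilon\ge cs^2\sqrt m$. If the protocol is deterministic, then $\epsilon\ge cs^2m$.
\end{lem}
\begin{IEEEproof}
All constants in this proof depend only on $r$. Lemma~\ref{lem:expand} applies on $\Omega\times\Omega$ with $w=8s\sqrt m$. There $|f_i|\le Cs^4m^2$, and $f_i$ is $Cs^4m^{3/2}$-Lipschitz.

\emph{Randomised protocols.} Let $X,Y$ be Gaussian. A party whose matrix is outside $\Omega$ runs the protocol with the zero matrix. Extend $f_i$ by composing it with the nearest-point projection onto $\Omega\times\Omega$, which preserves its Lipschitz constant. By the Gaussian Poincar\'e inequality \cite{Boucheron}, an $L$-Lipschitz function of independent standard Gaussians has variance at most $L^2$. So $\mathrm{Var}f_i\le Cs^8m^3$.

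Put $\psi_i=-\|y_i\|^2/2$, and let $\phi_i$ be
\begin{align*}
\frac1\Delta\Big(\hat p_i-\frac1{1-r^2}-\frac{s^2\|x_i\|^2}{(1-r^2)^3}-\E f_i\Big)
\end{align*}
clipped to $[-96m,96m]$. On $\Omega\times\Omega$ the number $x_i^Ty_i-\psi_i$ lies in this interval, so (\ref{eq:expand}) gives
\begin{align*}
|x_i^Ty_i-\phi_i-\psi_i|\le\big(|\hat p_i-p_{ii}|+|f_i-\E f_i|\big)/\Delta .
\end{align*}
The left side has fourth moment $O(m^4)$. By (\ref{eq:Omega}) and the Cauchy-Schwarz inequality, the complement of $\Omega\times\Omega$ contributes $O(1/m)$ to its second moment. Applying Lemma~\ref{lem:ip} for each value of the random bits and averaging, we obtain
\begin{align*}
\frac m4\le\frac{2\epsilon^2}{\Delta^2}+Cs^4m^3+\frac Cm .
\end{align*}
Since $s^4m^3\le c^4m$, the last two terms total at most $m/8$ when $c$ is small and $m_0$ is large. Hence $\epsilon\ge\Delta\sqrt m/4$.

\emph{Deterministic protocols.} By (\ref{eq:Omega}), at least $2^{m^2-1}$ sign matrices lie in $\Omega$. For at least $2^{7m^2/8-1}$ of them, the inputs $(X,X)$ give one and the same transcript. A Hamming ball of radius $m^2/4$ has at most $2^{0.82m^2}$ points. So two of these matrices, $X$ and $X'$, differ in more than $m/4$ entries of some row $i$.

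The input $(X,X')$ gives the same transcript as $(X,X)$, and hence the same output for Alice. By (\ref{eq:expand}), the two values of $p_{ii}$ differ by at least $\Delta m/2-Cs^4m^2\ge\Delta m/4$. Hence $\epsilon\ge\Delta m/8$.
\end{IEEEproof}

\subsection{Main Result}
The upper and lower bounds can now be put together.

\begin{thm}\label{thm:1}
Fix $0<\gamma<1$. There are constants $c,C>0$ such that, whenever $\beta\ge\log_2n$, $k\ge C\log n$ and $n\ge C\beta k$, the optimal error $\epsilon^*$ for the marginal variances satisfies
\begin{align}
c\,(\beta k)^{-\alpha}\ \le\ \epsilon^*\ \le\ C\Big(\frac{\beta k}{\log n}\Big)^{-\alpha},\label{eq:main}
\end{align}
where $\alpha$ is given by the following table.
\begin{center}
\begin{tabular}{l|cc}
class & randomised & deterministic\\ \hline
diagonally dominant, $\mathcal{D}_\gamma$ & $3/2$ & $1$\\
walk-summable, $\mathcal{W}_\gamma$ & $3/2$ & $1$\\
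well-conditioned, $\mathcal{S}_\gamma$ & $1/2$ & $0$
\end{tabular}
\end{center}
The lower bounds hold for all $\beta,k\ge1$ with $n\ge C\beta k$.
\end{thm}
\begin{IEEEproof}
\emph{Upper bounds.} A stage that sends $N$ words per edge takes at most $1+CN\log n/\beta$ iterations. Thus Lemma~\ref{lem:scale}, followed by Lemma~\ref{lem:det} or Lemma~\ref{lem:ran}, takes $O(\log n+K\log n/\beta)$ iterations. This is at most $k$ for $K=\lfloor c\beta k/\log n\rfloor$, and the hypotheses give $2\le K\le n$. The errors $CK^{-1}$ and $CK^{-3/2}$ prove the upper bounds for $\mathcal{W}_\gamma$, and hence for $\mathcal{D}_\gamma$.

For $\mathcal{S}_\gamma$, the constant output $1$ has error at most $C$. The randomised bound follows from random probing \cite{Bekas}. If $g$ is a vector of independent uniform signs, then $g_i(R^tg)_i$ has mean $(R^t)_{ii}$ and variance at most $\|R^te_i\|^2\le\gamma^{2t}$. For each $t=1,\ldots,T$, average $\lceil K\gamma^t\rceil$ independent copies, and let $\hat p_i$ be $1$ plus the sum of these averages. The variance is at most $\sum_t\gamma^t/K\le C/K$, and the bias is at most $C\gamma^T\le CK^{-2}$.

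Run in parallel, these computations take $T$ stages and send $\sum_tt\lceil K\gamma^t\rceil=O(K)$ numbers per edge. Each number is at most $\sqrt n$ in absolute value. Rounding it towards zero to a multiple of $n^{-2}$ makes it fit in a word and changes $\hat p_i$ by at most $CTn^{-3/2}\le CK^{-1/2}$.

\emph{Lower bounds.} Take the ladder model with $r=\gamma/2$ and $m=\max\{\lceil m_0\rceil,32\beta k\}$, and add isolated nodes to reach $n$ nodes. Alice and Bob can simulate any algorithm by exchanging only the messages on the rungs. These amount to $4m\beta k\le m^2/8$ bits, so Lemma~\ref{lem:ladder} applies. Let $c_1$ be the smaller of $\gamma/16$ and the constant $c$ of that lemma.

First take $s=c_1/m$. A row or column of $X\in\Omega$ has absolute sum at most $\sqrt m\|X\|\le8m$, so the model lies in $\mathcal{D}_\gamma$. The lemma gives the errors $cm^{-3/2}$ and $cm^{-1}$.

Next take $s=c_1/\sqrt m$. Then $\rho(R)\le r+8c_1\le\gamma$, so the model lies in $\mathcal{S}_\gamma$. The lemma gives the errors $cm^{-1/2}$ and $c$.
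\end{IEEEproof}

In particular, with one word per message, $O(\epsilon^{-2/3}+\log n)$ iterations give every variance of a walk-summable model to accuracy $\epsilon$. The constant does not depend on the degrees or on the cycles of the graph.

\subsection{Graphs of Degree Three}
The degrees of the ladder graph are large, whereas Markov networks are often very sparse. We now reproduce the ladder model exactly inside a graph of degree three.

\begin{thm}\label{thm:2}
Let $0<\gamma<1$ and
\begin{align}
\alpha>\frac32+4\log_2\frac{1+\sqrt{1-\gamma^2}}{\gamma}.\label{eq:alpha}
\end{align}
There are $c,C>0$, depending only on $\gamma$ and $\alpha$, such that for $n\ge C(\beta k)^2$ every randomised algorithm has error at least $c(\beta k)^{-\alpha}$ on some model in $\mathcal{W}_\gamma$ whose graph has maximum degree three.
\end{thm}
\begin{IEEEproof}
Choose $\gamma_0<\gamma$ so that $\theta=\gamma_0/(1+\sqrt{1-\gamma_0^2})$ satisfies $\alpha>3/2+4\log_2(1/\theta)$. Put $\varepsilon=(\gamma-\gamma_0)/3$ and $\kappa_0=1/(1-\gamma_0)$. Let $N=2^h$, with $h$ to be chosen below.

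\emph{One tree.} Take a complete binary tree of depth $h$ with all couplings equal to $\gamma_0/(2\sqrt2)$. Its coupling matrix has norm at most $\gamma_0$, so its covariance matrix $\Gamma$ is nonnegative with $\|\Gamma\|\le\kappa_0$. Identify the leaves, viewed as bit strings, with the field $\mathbb{F}_N$, so that addition is bitwise. Translations are automorphisms of the tree, so the entry of $\Gamma$ for two leaves $x,x'$ has the form $g(x+x')$. Testing $\Gamma$ on the indicator of the leaves gives $\sum_xg(x)\le\kappa_0$.

Let $\xi$ be the entry of $\Gamma$ for the root and a leaf. On vectors that are constant on each level, the tree acts as a path with $h+1$ nodes and coupling $\gamma_0/2$. With $\lambda_\pm=(1\pm\sqrt{1-\gamma_0^2})/2$, Cramer's rule for this path gives
\begin{align}
\sqrt N\,\xi=\Big(\frac{\gamma_0}{2}\Big)^h\frac{\lambda_+-\lambda_-}{\lambda_+^{h+2}-\lambda_-^{h+2}}\ge\sqrt{1-\gamma_0^2}\;\theta^h.\label{eq:xi}
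\end{align}

\emph{Joining the trees.} Take one tree for each nonzero $i\in\mathbb{F}_N$. For $i\ne j$, join leaf $i\cdot j$ of tree $i$ to leaf $i\cdot j$ of tree $j$, where the product is taken in the field. Give this edge the coupling $w_{ij}=w_{ji}$, with $|w_{ij}|\le w_*$, and put $w_{ii}=0$. Each leaf receives at most one new edge. The constant $0<w_*\le\varepsilon$ is chosen so that $\sum_{l\ge2}l^2(\kappa_0w_*)^{l-1}\le1/2$.

Let $J(w)$ be the covariance matrix of the roots in this network. Expanding in the new edges gives $J_{ij}(w)=\xi^2(w_{ij}+\Phi_{ij}(w))$ for $i\ne j$, where
\begin{align*}
\Phi_{ij}(w)=\sum_{l\ge2}\ \sum_{i=i_0,i_1,\ldots,i_l=j}\ \prod_{t=1}^{l}w_{i_{t-1}i_t}\prod_{t=1}^{l-1}g(\pi_t+\pi_{t+1}),\qquad \pi_t=i_{t-1}\cdot i_t .
\end{align*}
We claim that at most $l$ sequences have prescribed values of all the sums $\pi_t+\pi_{t+1}$. Given these values, every $\pi_t$ equals $\pi_1$ plus a constant, and $\pi_1$ determines the sequence. Moreover,
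\begin{align*}
i\prod_{t\text{ even}}\pi_t=j\prod_{t\text{ odd}}\pi_t\quad(l\text{ even}),\qquad
\prod_{t\text{ odd}}\pi_t=i\cdot j\prod_{t\text{ even}}\pi_t\quad(l\text{ odd}).
\end{align*}
These are polynomial equations in $\pi_1$ of degree $\lceil l/2\rceil$, with leading coefficients $i-j\ne0$ and $1$ respectively. This proves the claim.

It follows that the coefficients of the degree-$l$ part of $\Phi_{ij}$ sum to at most $l\kappa_0^{l-1}$. By the choice of $w_*$, the map $\Phi$ is $1/2$-Lipschitz in the maximum entry norm, and $\Phi(0)=0$.

Put $u=\varepsilon\sqrt{1-\gamma}$, and let $F$ be any symmetric matrix of order $N-1$ with zero diagonal and
\begin{align}
\max_{i,j}|F_{ij}|\le u^2\xi^2w_*/2.\label{eq:F}
\end{align}
The map $w\mapsto F/(u^2\xi^2)-\Phi(w)$ is a contraction of the set of admissible $w$ into itself. Its fixed point depends continuously on $F$ and satisfies $u^2J_{ij}(w)=F_{ij}$ for all $i\ne j$.

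\emph{Ports.} Attach a new node, called port $i$, to root $i$ with coupling $u$. Attach a pendant node to port $i$ with coupling $(\varepsilon^2-u^2J_{ii}(w))^{1/2}$. This is real because $J_{ii}(w)\le1/(1-\gamma_0-w_*)\le1/(1-\gamma)$. The Schur complement of the information matrix on the ports is then exactly $\zeta I-F$, where $\zeta=1-\varepsilon^2$.

\emph{The reduction.} Put $r=\varepsilon/\zeta<1/2$, and let $h$ be minimal with $m=N/2-1\ge\max\{m_0,32\beta k\}$. Set
\begin{align*}
s=\frac{c\,\theta^{2h}}{N\sqrt{\ln m}} .
\end{align*}
Alice builds the network above for $F=\zeta s\tilde X$, padded with one zero row and column. For small $c$, (\ref{eq:xi}) shows that (\ref{eq:F}) holds for every $X\in\Omega$. Bob does the same with $Y$. They join their first $2m$ ports in pairs by rungs with coupling $\varepsilon$.

The resulting graph has $O(N^2)$ nodes and maximum degree three, and we pad it with isolated nodes. Every coupling outside the trees is at most $\varepsilon$ in absolute value, so $\rho(\bar R)\le\gamma_0+3\varepsilon=\gamma$. The Schur complement on the $4m$ joined ports is $\zeta$ times the information matrix of (\ref{eq:ladder}). Their variances are therefore those of the ladder model divided by $\zeta$.

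Only the rungs cross the cut, so a simulation again uses $4m\beta k\le m^2/8$ bits. By Lemma~\ref{lem:ladder} the error is at least
\begin{align*}
cs^2\sqrt m\ \ge\ \frac{c\,m^{-3/2-4\log_2(1/\theta)}}{\ln m}\ \ge\ c(\beta k)^{-\alpha}.
\end{align*}
\end{IEEEproof}

Taking $\beta=O(\log n)$ and $k=\lfloor n^{1/3}\rfloor$ shows that no algorithm has an error bound $n^{O(1)}q^k$ with $q<1$ depending only on $\gamma$, however small $\gamma$ is. The exponential rate of \cite{Zhang} thus has no counterpart for the variances. Also, the right side of (\ref{eq:alpha}) tends to $3/2$ as $\gamma\to1$. Hence, even on graphs of degree three, no exponent larger than $3/2$ is valid for all $\gamma<1$.

\subsection{Real-Valued Messages}
Gaussian BP is usually described with exact real messages. A discontinuous rule could encode any amount of data in one real number, but continuous rules cannot.

\begin{thm}\label{thm:3}
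Consider a deterministic algorithm in which each message consists of $d$ real numbers. Suppose that, on each fixed graph, the messages are continuous functions of $A\in\mathcal{D}_\gamma$. If $n\ge32dk$, then its error after $k$ iterations is at least $c/(dk)$ on some model in $\mathcal{D}_\gamma$.
\end{thm}
\begin{IEEEproof}
Use the ladder model with $m=8dk$, $r=\gamma/2$, $s=c_1/m$ and $X,Y\in[-1,1]^{m\times m}$. For small $c_1$ it lies in $\mathcal{D}_\gamma$, and Lemma~\ref{lem:expand} applies with $w=c_1$. The transcript $\Pi(X,Y)$ on the rungs is a continuous map into $\mathbb{R}^L$, where $L=4mdk=m^2/2$.

Let $\mathcal{K}$ be the set of matrices in the cube with at least $m^2/2$ entries equal to $\pm1$. It is the $L$-skeleton of a contractible cell complex, so it is $(L-1)$-connected. A centrally symmetric $(L-1)$-connected set admits a continuous odd map from the sphere $S^L$ \cite[Sec.~5.3]{Matousek}. By the Borsuk-Ulam theorem, there is therefore an $X\in\mathcal{K}$ with $\Pi(X,X)=\Pi(-X,-X)$.

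The input $(X,-X)$ then has the same transcript, so Alice gives the same output on $(X,X)$ and $(X,-X)$. Some row of $X$ has $\|x_i\|^2\ge m/2$. For small $c_1$, Lemma~\ref{lem:expand} shows that the two values of $p_{ii}$ differ by at least $(2\Delta-Cc_1^2s^2)\|x_i\|^2\ge\Delta m/2$. The error is thus at least $\Delta m/4\ge c/(dk)$.
\end{IEEEproof}

\section{Illustrating Examples}\label{sec5}
We give two examples that can be evaluated by hand.

The first is the cycle on four nodes with $r_{12}=r_{23}=r_{34}=1/4$ and $r_{41}=\pm1/4$, which is the ladder model with $m=1$. The BP variances depend only on the squared couplings, and they converge to $2/\sqrt3\approx1.1547$ for both signs. With $v=\mathbf{1}$, formula (\ref{eq:top}) gives the true values
\begin{align*}
p_{11}=1+\frac1{15}+\frac1{210}+\frac2{21}=\frac76\approx1.1667,\qquad
p_{11}=1+\frac1{15}+\frac1{210}+\frac1{14}=\frac87\approx1.1429
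\end{align*}
for the signs $+$ and $-$ respectively. The variance depends on the sign of the cycle, which BP does not see. A general ladder has $m^2$ such cycles passing through only $2m$ rungs, and this congestion is the source of the lower bounds.

The second example shows why Algorithm 1 needs its masks. Take a star with $d=\lceil K/(1-\gamma^2)\rceil$ leaves and all couplings $\gamma/\sqrt d$. For large $K$ it lies in $\mathcal{W}_\gamma$ but is far from diagonally dominant. A valid scaling is $v=\sqrt d$ at the centre and $v=1$ at the leaves. The entry of $G$ from the centre to a leaf is $\gamma/(d(1-\gamma^2))<1/K$, so the centre keeps no leaf label exactly.

Suppose we dropped the masks and estimated $p_{ii}$ by the diagonal of $\sum_tZ(t)$. The first sampling step at the centre would add noise of variance $\gamma^2(1-1/d)/(dK_1)\ge cK^{-2}$ to each leaf label. This noise returns to the leaf with gain at least $\gamma$, so the error would be at least of order $1/K$, no better than deterministic rounding. With the masks, the centre discards the leaf labels. Every row then has at most one nonzero entry, and there is no sampling noise.

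\section{Conclusions}\label{sec6}
We have determined, up to logarithmic factors, the optimal worst-case convergence rate of message passing for the marginal variances of a Gaussian Markov network. Under walk summability it is $k^{-3/2}$ with randomisation and $k^{-1}$ without. For models that are only well conditioned, the corresponding exponents are $1/2$ and $0$. Together with the exponential rate for the means in \cite{Zhang}, this shows that the variances determine the cost of computing marginal densities over a network.

Some questions remain open. We have not optimised the dependence on $1-\gamma$ or closed the logarithmic gap in (\ref{eq:main}). When both $\gamma$ and the maximum degree are fixed, Theorems~\ref{thm:1} and~\ref{thm:2} show that the optimal randomised rate under walk summability is polynomial, but they identify its exponent only in the limit $\gamma\to1$. The sharp lower bounds for well-conditioned models use graphs of large degree, and we do not know whether they persist when the degree is bounded.

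\end{document}
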